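\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bfS}{\mathbf{S}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\mcL}{\mathcal{L}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcV}{\mathcal{V}}
\newcommand{\Nt}{\tilde N}
\newcommand{\err}{\operatorname{err}}

\begin{document}
\title{The Monte Carlo Cost of Trigonometric\\ Variational Orthogonal Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent With $M$ variational orthogonal features, the evidence lower bound (ELBO) of a Gaussian process model can be estimated from a minibatch of $\Nt$ points and $T$ sampled frequencies. How $T$ must grow with $M$ was left open. We determine this for trigonometric features, over all estimators that access the variational mean through its spectrum at $T$ adaptively chosen frequencies. We fix the frequency band, a smooth positive spectral density that is even in each coordinate, and an identity variational covariance. We consider well-spread data and bounded means without large spectral peaks. If $T=M^\alpha$ with $0<\alpha<1$ and $\Nt=M^\beta$, the minimax error per observation converges to the error of the best uniform approximation of the expected log-likelihood by polynomials of degree $\lfloor\min(\beta,1)/(1-\alpha)\rfloor$, provided the ratio is not an integer. For a Gaussian likelihood, the threshold for vanishing error is $T=M^{1+o(1)}/\sqrt{\min(\Nt,M)}$, and plain Monte Carlo attains it. For logistic, probit, Poisson and Laplace likelihoods, vanishing error needs $T\geq M^{1-o(1)}$ even with the whole dataset.
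\end{abstract}

\section{Introduction}
Gaussian process (GP) models are often fitted to large datasets by sparse variational inference \citep{titsias}. The posterior is summarized by $M$ inducing features, and an evidence lower bound (ELBO) is optimized using minibatches of $\Nt$ points \citep{hensman}. The \emph{variational orthogonal features} (VOF) of \citet{vof} have a diagonal prior covariance, so no $M\times M$ matrix has to be inverted. Their covariance with the process is an integral over frequencies, which usually has no closed form. Sampling $T$ frequencies and sharing them across the minibatch gives an unbiased ELBO estimate in time $O(\Nt T+MT)$ when the variational covariance is diagonal.

The value of this bound depends on how large $T$ has to be. \citet{vof} report that variance is a serious obstacle, and leave the scaling of $T$ with $M$ open. One could hope to do much better by importance sampling, by quadrature, by adapting the frequencies to the data and to earlier samples, or by accepting some bias. We show how much any such change can achieve for their trigonometric features. Write $B=\min(\Nt,M)$. On a class of instances that are spread out in both space and frequency, a term of degree $k\geq1$ in the expected log-likelihood can be estimated when
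\begin{equation}\label{eqn:threshold}
T\approx M/B^{1/k},
\end{equation}
and cannot be estimated when $T$ is smaller by a power of $M$.

Section~\ref{sec:background} recalls the features and states our assumptions. Section~\ref{sec:main} gives the lower bound and an estimator that matches it. For conjugate regression and $T\leq M^{1-\delta}$, these show that the best estimator behaves, up to logarithms, like an exact evaluation on a minibatch of only $B(T/M)^2$ points. For the usual non-conjugate likelihoods, they show that no power of $M$ can be saved. These are statements about access to the variational mean through frequencies, and Section~\ref{sec:limitations} describes what they leave out.

\section{Background}\label{sec:background}
We consider data $\{(x_n,y_n)\}_{n=1}^N\subset\R^D\times\mathcal Y$ with empirical distribution $P$, a factorized likelihood, and a zero-mean GP prior on $f$ with stationary kernel $\kappa$ and spectral density $s$.

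\paragraph{Trigonometric Features}
Let $\Omega=[-\pi,\pi]^D$. Any other fixed band $[-a,a]^D$ reduces to this one by rescaling the inputs. Throughout, $d\omega$ is Lebesgue measure divided by $(2\pi)^D$, and $\kappa(x)=\int s(\omega)e^{i\omega\cdot x}d\omega$. Let $\Lambda=\{-L,\dots,L\}^D$ and $M=|\Lambda|$. The trigonometric VOF are those generated by the Fourier basis of $L^2(\Omega)$, which we write as $\{e^{-ij\cdot\omega}\}_{j\in\Lambda}$. They are independent standard normal variables $u_j$ with
\[
\operatorname{cov}(u_j,f(x))=\phi(x-j),\qquad \phi(x)=\int_\Omega\sqrt{s(\omega)}\,e^{i\omega\cdot x}d\omega .
\]
Increasing $M$ therefore enlarges the region of input space that the features cover. If $q(\mathbf u)=\mathcal N(\bfm,\bfS)$ with $\bfm\in\R^\Lambda$, the variational mean is
\begin{equation}\label{eqn:mean}
\mu(x)=\sum_{j\in\Lambda}m_j\phi(x-j)=\int_\Omega\sqrt{s(\omega)}\,g(\omega)e^{i\omega\cdot x}d\omega,
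\qquad g(\omega)=\sum_{j\in\Lambda}m_je^{-ij\cdot\omega}.
\end{equation}

\paragraph{Monte Carlo Estimation of the ELBO}
The KL term of the ELBO is analytic, so we study the data term. We take $\bfS=\bfI$, which makes every marginal variance equal to $\kappa(0)$. The data term per observation is then
\begin{equation}\label{eqn:target}
\mcL(P,\bfm)=\E_P\,G(y,\mu(x)),\qquad G(y,z)=\E_{f\sim\mathcal N(z,\kappa(0))}\log p(y\mid f).
\end{equation}
For a Gaussian likelihood, the data term is a function of $\bfm$ plus a function of $\bfS$, so \eqref{eqn:target} describes the first part for every $\bfS$. \citet{vof} estimate this part by sampling the integral in \eqref{eqn:mean}. Following \citet{wilk}, they multiply two independent estimates of $\mu$ to estimate $\mu^2$. The result depends on $\bfm$ only through the sampled values of $g$.

\paragraph{Assumptions}
We fix $D$, $s$, $G$ and a range $R>0$, and assume the following throughout.
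\begin{itemize}
\item[(A1)] On $\Omega$, the density $s$ is smooth, positive and even in each coordinate.
\item[(A2)] On $\mathcal Y\times[-R,R]$, the function $G$ is bounded, and Lipschitz in its second argument.
\end{itemize}
Squared exponential and Mat\'ern kernels satisfy (A1). All likelihoods discussed below satisfy (A2) when $\mathcal Y$ is bounded. The letter $C$ denotes constants that do not depend on $M$, $\Nt$ or $T$. Unmarked norms are Euclidean norms of vectors and operator norms of matrices.

\paragraph{Polynomial Approximation}
Define
\[
E_k=\sup_{y\in\mathcal Y}\ \min_{\deg q\leq k}\ \max_{|z|\leq R}|G(y,z)-q(z)|.
\]
We use a standard consequence of the Hahn--Banach theorem \citep{lepski,cai}. If a continuous function $F$ on $[-R,R]$ is at uniform distance $e$ from the polynomials of degree at most $k$, then there are probability measures $\nu_1,\nu_{-1}$ on $[-R,R]$ with equal moments up to order $k$ and $\int F\,d(\nu_1-\nu_{-1})=2e$.

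\section{Limits of Estimating the ELBO with Samples}\label{sec:main}
An \emph{$(\Nt,T)$-estimator} receives $\Nt$ independent draws from $P$. It then chooses frequencies $\omega_1,\dots,\omega_T\in\Omega$ one at a time, and is told each $g(\omega_t)$ exactly. Each choice may depend on the minibatch and on all earlier answers. The estimator may be randomized or biased, and its computation is unrestricted. We allow $\Nt=\infty$, meaning that $P$ is known.

A lower bound would say little if it relied on putting all the data at one point, or on hiding all of $\mu$ at one frequency. We exclude such instances. Given a constant $K$, call $(P,\bfm)$ \emph{regular} if
\begin{itemize}
\item[(R1)] $P(x\in j+[0,1)^D)\leq K/M$ for every $j\in\Z^D$;
\item[(R2)] $|\mu(x_n)|\leq R$ for every data point;
\item[(R3)] $\sup_\omega|g(\omega)|^2\leq KM\log M$.
\end{itemize}
The scale in (R3) is that of a prior draw $\bfm\sim\mathcal N(0,\bfI)$. The minimax error is
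\[
\err(M,\Nt,T)=\inf_{\widehat\mcL}\ \sup_{(P,\bfm)\text{ regular}}\E\,|\widehat\mcL-\mcL(P,\bfm)|,
\]
where the infimum is over $(\Nt,T)$-estimators and the dataset may have any finite size. Recall that $B=\min(\Nt,M)$.

\begin{thm}\label{thm:lower}
Assume (A1) and (A2). There is $K_0=K_0(s,D,R)$ such that the following holds for $K\geq K_0$. For every integer $k\geq0$ and every $\delta\in(0,1)$ there is a constant $c$ with
\[
\err(M,\Nt,T)\geq(E_k-o(1))\,\min\left\{1,\ \frac{(M/T)^{(k+1)/2}}{\sqrt B\,(\log M)^{c}}\right\}
\]
as $M\to\infty$, uniformly over $1\leq\Nt\leq\infty$ and $1\leq T\leq M^{1-\delta}$.
\end{thm}

\begin{thm}\label{thm:upper}
Assume (A1) and (A2), and fix $K$ and an integer $k\geq0$. For $\max(k,1)\leq T\leq M$,
\[
\err(M,\Nt,T)\leq E_k+C\,\frac{(M\log M/T)^{k/2}}{\sqrt B}.
\]
This bound is achieved with independent uniform frequencies.
\end{thm}

Together these determine the limiting error, including its constant.

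\begin{cor}\label{cor:stairs}
Assume (A1), (A2) and $K\geq K_0$. Let $T=\lfloor M^\alpha\rfloor$ and $\Nt=\lfloor M^\beta\rfloor$, with $0<\alpha<1$ and $\beta>0$. If $k<\min(\beta,1)/(1-\alpha)<k+1$ for an integer $k$, then
\[
\lim_{M\to\infty}\err(M,\Nt,T)=E_k .
\]
\end{cor}
\begin{proof}
The ratio $(M/T)^k/B$ decays like a power of $M$, and $(M/T)^{k+1}/B$ grows like a power of $M$.
\end{proof}

\subsection{Examples}
In these examples $K\geq K_0$ and $\mathcal Y$ is bounded.

\subsubsection{Conjugate Regression}
With noise variance $\sigma^2$ we have $G(y,z)=-(y-z)^2/(2\sigma^2)+\text{const}$, so $E_1=R^2/(4\sigma^2)$ and $E_2=0$. Apply Theorem~\ref{thm:lower} with $k=1$ and Theorem~\ref{thm:upper} with $k=2$. For $T\leq M^{1-\delta}$ this gives, up to powers of $\log M$,
\[
\err(M,\Nt,T)\asymp\min\left\{1,\frac{M}{T\sqrt{\min(\Nt,M)}}\right\}.
\]
The product-of-estimates construction used by \citet{vof}, with independent uniform frequencies, is therefore optimal up to logarithms in this range. Any fixed error below $R^2/(4\sigma^2)$ requires $T\geq M^{1-o(1)}/\sqrt B$. At that accuracy, the term $MT$ in their running time is at least $M^{3/2-o(1)}$ for every minibatch size, and at least $M^{2-o(1)}$ for minibatches of bounded size.

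\subsubsection{Non-Conjugate Likelihoods}
For logistic, probit, Laplace and Poisson (exponential link) likelihoods, $G(y,\cdot)$ is a Gaussian convolution of a function with at most exponential growth. It is therefore real analytic. In none of these cases is it a polynomial. In the first two it is negative and tends to zero in one direction. In the third it is asymptotic to a negative multiple of $|z|$, and in the fourth it contains a multiple of $e^z$. Hence $E_k>0$ for all $k$. Theorem~\ref{thm:lower} with $k=\lfloor1/\delta\rfloor$ gives
\[
\liminf_{M\to\infty}\ \err(M,\infty,\lfloor M^{1-\delta}\rfloor)\geq E_{\lfloor1/\delta\rfloor}>0\qquad\text{for every }\delta\in(0,1).
\]
\citet{vof} suggest P\'olya-Gamma augmentation for classification. This is consistent with our bound, because augmentation replaces \eqref{eqn:target} by a different objective that is quadratic in $\mu$.

\subsubsection{Subsampled Fourier Weights}
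Suppose $s=1$ on $\Omega$. For $x\in\Lambda$ we then have $\mu(x)=M^{-1}\sum_\omega g(\omega)e^{i\omega\cdot x}$, where the sum is over the $M$ discrete Fourier frequencies. The datasets in the proof of Theorem~\ref{thm:lower} lie in $\Lambda$. The lower bound thus also holds for a linear model with these $M$ basis functions, against any estimator that reads only $T$ of the weights. Estimators that subsample weights were proposed by \citet{evans}.

\subsection{Estimating the Polynomial Part}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\sum_{d\leq k}c_d(y)z^d$ be the best approximation to $G(y,\cdot)$ on $[-R,R]$. By (A2), its coefficients are bounded uniformly in $y$. For $k=0$, averaging $c_0(y)$ over $B$ sampled points proves the claim. For $k\geq1$, put $T'=\lfloor T/k\rfloor$, $F=\sqrt s\,g$ and $\lambda=M\log M/T\geq1$. Using independent uniform $\omega_{lt}\in\Omega$ and $B$ sampled points, define
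\[
\widehat\mu_l(x)=\frac1{T'}\sum_{t=1}^{T'}F(\omega_{lt})e^{i\omega_{lt}\cdot x},\qquad
\Theta_d=\frac1B\sum_{n=1}^Bc_d(y_n)\prod_{l=1}^d\widehat\mu_l(x_n).
\]
The estimator is $\operatorname{Re}\sum_{d\leq k}\Theta_d$. Since $\E\Theta_d=\E_P[c_d\mu^d]$, its bias is at most $E_k$. It remains to show that $\operatorname{Var}\Theta_d\leq C\lambda^d/B$.

For every $H\in L^2(\Omega)$,
\begin{equation}\label{eqn:sieve}
\E_P\Big|\int_\Omega H(\omega)e^{i\omega\cdot x}d\omega\Big|^2\leq\frac CM\int_\Omega|H|^2d\omega .
\end{equation}
To see this, bound the supremum over each unit cube by the Sobolev norm of order $D$ on that cube. Then apply (R1), sum over the cubes and use Plancherel's theorem. By duality, \eqref{eqn:sieve} also gives $\int_\Omega|\E_P[b\,e^{i\omega\cdot x}]|^2d\omega\leq C\|b\|_\infty^2/M$ for any function $b(x,y)$.

The covariance function of $\widehat\mu_l$ is
\[
\Sigma(x,x')=\frac1{T'}\Big(\int_\Omega|F|^2e^{i\omega\cdot(x-x')}d\omega-\mu(x)\mu(x')\Big).
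\]
By (R3), $|\Sigma|\leq C\lambda$. Let primes denote a second independent draw from $P$. From \eqref{eqn:sieve}, its dual form, (R2) and (R3), for bounded real $b$,
\[
\E|\Sigma(x,x')|^2\leq\frac{C\lambda^2}M,\qquad
0\leq\E[bb'\,\Sigma(x,x')]\leq\frac{\|F\|_\infty^2}{T'}\int_\Omega|\E_P[b\,e^{i\omega\cdot x}]|^2d\omega\leq\frac{C\lambda}M.
\]
Separating equal and distinct minibatch indices,
\[
\operatorname{Var}\Theta_d\leq\frac1B\E\big[c_d^2(\mu^2+\Sigma(x,x))^d\big]
+\sum_{l=1}^d\binom dl\Big|\E\big[c_dc_d'(\mu\mu')^{d-l}\,\Sigma(x,x')^l\big]\Big|.
\]
The first term is at most $C\lambda^d/B$. The $l$th summand is at most $C\lambda^l/M$: for $l=1$ take $b=c_d\mu^{d-1}$, and for $l\geq2$ use $|\Sigma|^l\leq(C\lambda)^{l-2}|\Sigma|^2$.
\end{proof}

\subsection{What $T$ Frequencies Can Resolve}
We now turn to the lower bound, and assume that $M$ is large. We first change coordinates so that the coefficients are close to values of $\mu$. Let $\chi(j)=\int_\Omega s^{-1/2}e^{ij\cdot\omega}d\omega$. Let $\chi'$ equal $\chi$ for $|j|_\infty\leq L/4$ and zero elsewhere. Define the real symmetric matrix $\Psi=(\chi'(j-l))_{j,l\in\Lambda}$ and the inner box $\Lambda_0=\{j\in\Lambda:|j|_\infty\leq L/2\}$.

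If $\bfm=\Psi z$, a query at $\omega$ returns the inner products of $z$ with $\Psi(\cos(j\cdot\omega))_{j\in\Lambda}$ and $\Psi(\sin(j\cdot\omega))_{j\in\Lambda}$. Let $\mcV_T\subset\R^\Lambda$ be the union, over all choices of $T$ frequencies, of the spans of the resulting $2T$ \emph{query vectors}.

\begin{lem}\label{lem:geometry}
There is $C=C(s,D)$ such that the following hold for $1\leq T\leq M$.
\begin{enumerate}
\item[(i)] There is $e:\Z^D\to[0,\infty)$ with $\|e\|_1\leq C/L$ such that, whenever $\bfm=\Psi z$ and $x\in\Lambda_0$, we have $\mu(x)=z_x+\sum_{j\in\Lambda}e_{xj}z_j$ with fixed coefficients $|e_{xj}|\leq e(x-j)$.
\item[(ii)] For every $v\in\mcV_T$ and $x\in\Lambda_0$, we have $v_x^2\leq C(T/M)\|v\|^2$.
\item[(iii)] Let $I$ be a uniformly random subset of $\Lambda_0$ of a given size at most $|\Lambda_0|/2$. With probability $1-o(1)$, uniformly in $|I|$ and $T$,
\[
\sum_{x\in I}v_x^2\leq C\,\frac{|I|+T\log^4M}M\,\|v\|^2\qquad\text{for all }v\in\mcV_T.
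\]
\end{enumerate}
\end{lem}

The proof is in Appendix~\ref{app:geometry}. No separation between frequencies is assumed. This matters because an estimator could use exact values at nearby frequencies to compute derivatives of $g$.

\subsection{When Adaptive Measurements are (almost) Uninformative}
Let $r\geq1$, and let $\nu_1,\nu_{-1}$ be probability measures on $[-R,R]$ whose moments of order less than $r$ agree. For $\theta\in[-1,1]$ put $\nu_\theta=\frac{1+\theta}2\nu_1+\frac{1-\theta}2\nu_{-1}$.

Consider the following experiment, with law $\PP_\theta$. Labels $w\in\{\pm1\}^{2n}$ come in $n$ independent pairs, each equal to $(1,-1)$ or $(-1,1)$ with equal probability. Given $w$, the coordinates $z_j\sim\nu_{\theta w_j}$ are independent. A deterministic procedure sees $w$. It adaptively chooses $a_1,\dots,a_{2T}\in\R^{2n}$ and observes
\begin{equation}\label{eqn:measure}
Y_t=\langle a_t,z\rangle+\eta_t,
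\end{equation}
where the $\eta_t$ are standard normal and independent of each other and of $(w,z)$. Let $A$ be the matrix with rows $a_t$.

\begin{prop}\label{prop:adaptive}
Fix $C_1\geq1$ and $\delta\in(0,1)$. Let $1\leq n\leq B\leq M$ and $1\leq T\leq M^{1-\delta}$, and put
\[
\tau=C_1T/M,\qquad\rho=C_1(B+T)(\log M)^4/M,\qquad\Delta=B\tau^r .
\]
Suppose that $A$ always lies in a set $\mcA$ that does not depend on $w$ and has the following properties.
\begin{itemize}
\item[(M1)] Every $A\in\mcA$ has $\|A\|^2\leq\rho$, and each of its columns has squared norm at most $\tau$.
\item[(M2)] For each fixed $b>0$, the set $\mcA$ has an entrywise $M^{-b}$-net of size at most $\exp(C_bT\log M)$.
\end{itemize}
Then there is $c=c(r,\delta)$ such that, for large $M$ and all $\varepsilon\in(0,1]$, the laws of $(w,Y)$ under $\PP_\varepsilon$ and $\PP_{-\varepsilon}$ are at total variation distance at most
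\[
(\log M)^c\,(\varepsilon\sqrt\Delta+\varepsilon^2\Delta+M^{-1}).
\]
\end{prop}

\begin{proof}[Sketch of Proof]
We differentiate the probability of an event with respect to $\theta$. The score is a sum over coordinates, and moment matching makes each term of size $\tau^{r/2}$. If the terms were independent, their sum would have size $\sqrt\Delta$. They are not independent, and the procedure, which knows $w$, can try to align them. We expand the score in Hermite martingales and write their quadratic variations as $\|\Gamma X\|^2$. Here $X$ is a bounded centered vector determined by $(w,z)$, and $\Gamma$ is a matrix of small norm. By (M2), $\Gamma$ has essentially only $\exp(O(T\log M))$ possible values, which is too few to align it with $X$. The complete proof is in Appendix~\ref{app:adaptive}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:proof}
We may assume $E_k>0$. Fix $\gamma\in(0,E_k)$ and put $r=k+1$. By the duality in Section~\ref{sec:background}, there are $y_0\in\mathcal Y$, $R'<R$, and probability measures $\nu_{\pm1}$ on $[-R',R']$ with equal moments up to order $k$, such that
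\begin{equation}\label{eqn:dual}
\int G(y_0,\cdot)\,d(\nu_1-\nu_{-1})>2\gamma .
\end{equation}
To obtain $R'<R$, dilate both measures by a factor slightly less than one. This preserves equality of moments, and by continuity it preserves the strict inequality. Extend $G(y_0,\cdot)$ by constants to a bounded Lipschitz function on $\R$.

\paragraph{The hard instances}
Let $N=\lfloor c_0M\rfloor$. We choose $c_0=c_0(s,D)>0$ so small that $2N\leq|\Lambda_0|/2$ and, for large $M$, the factor in Lemma~\ref{lem:geometry}(iii) with $|I|=2N$ is at most $1/2$. For $\varepsilon\in(0,1]$ and $\theta=\pm\varepsilon$, draw an instance as follows.
\begin{enumerate}
\item Choose a uniformly random list $\mcS$ of $2N$ distinct \emph{sites} in $\Lambda_0$, grouped into $N$ consecutive pairs.
\item Independently in each pair, give a uniformly chosen site the label $w=1$ and the other site the label $w=-1$. The dataset consists of the $N$ sites with label $1$, each with output $y_0$.
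\item At each site $j$, independently draw $z_j\sim\nu_{\theta w_j}$.
\item At each $j\in\Lambda\setminus\mcS$, independently draw $z_j\sim\mathcal N(b_j,1)$. Here $b_j=0$ outside $\Lambda_0$, and $b_j=-\bar z|\mcS|/(|\Lambda_0|-|\mcS|)$ on $\Lambda_0\setminus\mcS$, where $\bar z$ is the mean of $\nu_0$.
\item Set $\bfm=\Psi z$.
\end{enumerate}
The sites with label $-1$ ensure that $\bfm$ alone has the same law for both signs of $\theta$. The means $b_j$ prevent a peak of $g$ at the origin. Appendix~\ref{app:instances} proves the following.

\begin{lem}\label{lem:instances}
For $K\geq K_0(s,D,R)$, the instance is regular with probability $1-o(1)$. Let $\ell_\pm=\E[\mcL\mid\mcS]$ for $\theta=\pm\varepsilon$. For large $M$ we have $\ell_+-\ell_-\geq2\gamma\varepsilon$, and $\operatorname{Var}(\mcL\mid\mcS)\leq C/M$ for both signs. All of these statements are uniform in $\varepsilon$.
\end{lem}

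\paragraph{Reduction to Gaussian measurements}
The minibatch is generated by drawing $\Nt$ pair indices. Let $\mcS'$ consist of the $2n$ sites in the pairs drawn, so that $n\leq B$. When $\Nt=\infty$, let $\mcS'=\mcS$. Reveal $\mcS$, the indices drawn, the values of $z$ on $\mcS\setminus\mcS'$, and the estimator's random seed. This information has the same law for both signs of $\theta$, because the values in an undrawn pair have law $\frac12(\nu_\theta\otimes\nu_{-\theta}+\nu_{-\theta}\otimes\nu_\theta)$. Condition on it. The minibatch is now a function of the labels on $\mcS'$. The labels and values on $\mcS'$ have the law in Proposition~\ref{prop:adaptive}.

Given the indices, both $\mcS$ and $\mcS'$ are uniformly random subsets of $\Lambda_0$. Outside an event of probability $o(1)$, Lemma~\ref{lem:geometry}(iii) therefore holds for both. In particular,
\begin{equation}\label{eqn:half}
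\|v\|^2\leq2\|v\|_*^2\quad\text{for all }v\in\mcV_T,\qquad\text{where }\langle v,v'\rangle_*=\sum_{j\in\Lambda\setminus\mcS}v_jv'_j .
\end{equation}
Thus $\langle\cdot,\cdot\rangle_*$ is an inner product on the span of the $2T$ query vectors. Apply Gram--Schmidt to these vectors in the order of querying, with this inner product. Call the results $v_1,\dots,v_{2T}$, with $v_t=0$ when a query vector lies in the span of earlier ones. Observing the answers is equivalent to observing the numbers $\langle v_t,z\rangle$ in turn. After known quantities are subtracted, these have the form \eqref{eqn:measure} with
\[
a_t=v_t|_{\mcS'},\qquad\eta_t=\sum_{j\in\Lambda\setminus\mcS}(v_t)_j(z_j-b_j).
\]
Given the labels and values on $\mcS'$, each nonzero $v_t$ is determined by $\eta_1,\dots,\eta_{t-1}$. Its restriction to $\Lambda\setminus\mcS$ is a unit vector orthogonal to the earlier ones. Hence $\eta_t$ is conditionally standard normal. When $v_t=0$, we let $\eta_t$ be a fresh standard normal variable.

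Let $\mcA$ be the set of matrices that arise in this way from all sequences of $T$ frequencies. It does not depend on the labels. For a unit vector $\alpha\in\R^{2T}$, the vector $A^\top\alpha$ is the restriction to $\mcS'$ of $v=\sum_t\alpha_tv_t\in\mcV_T$, and $\|v\|^2\leq2$ by \eqref{eqn:half}. Parts (ii) and (iii) of Lemma~\ref{lem:geometry} now give (M1).

For (M2), we use the following bound \citep[Theorem 6.2.1]{matousek}. Any $p$ real polynomials of degree at most $d$ in $q$ variables, where $p\geq q\geq2$, have at most $(50dp/q)^q$ sign patterns in $\{-,0,+\}^p$. Fix the set of $t$ with $v_t\neq0$, for which there are at most $2^{2T}$ choices. By the determinant formula for Gram--Schmidt, each nonzero $v_t$ equals $\pi_t/\|\pi_t\|_*$. The entries of $\pi_t$ are polynomials of degree at most $4TDL$ in the $2DT$ sines and cosines of the coordinates of the frequencies. For a real number $u$, the sign of $a_{tj}-u$ is determined by the signs of the polynomials $\pi_{tj}$ and $\pi_{tj}^2-u^2\|\pi_t\|_*^2$. Let $u$ range over the multiples of $M^{-b}$ in $[-2,2]$. This gives $M^{O(1)}$ polynomials, and so $\exp(O(T\log M))$ sign patterns. Since $|a_{tj}|\leq\sqrt\tau\leq1$, two matrices with the same pattern differ by at most $M^{-b}$ in each entry. This proves (M2).

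\paragraph{Conclusion}
With $c$ from Proposition~\ref{prop:adaptive}, take
\[
\varepsilon=\min\{1,\ (\log M)^{-c-1}(M/T)^{r/2}B^{-1/2}\}.
\]
The two laws of $(\mcS,\widehat\mcL)$ are then at total variation distance $o(1)$. Put $W_\pm=\min\{|\widehat\mcL-\ell_\pm|,2\gamma\varepsilon\}$. Both are functions of $(\mcS,\widehat\mcL)$, and $W_++W_-\geq2\gamma\varepsilon$ by Lemma~\ref{lem:instances}. Therefore
\[
\E_{\varepsilon}W_++\E_{-\varepsilon}W_-\geq2\gamma\varepsilon(1-o(1)).
\]
Suppose the estimator has expected error at most $e^*$ on every regular instance. By Lemma~\ref{lem:instances}, each term on the left is at most $e^*+CM^{-1/2}+o(\varepsilon)$. Since $M/T\geq M^\delta$ and $B\leq M$, we have $M^{-1/2}=o(\varepsilon)$. Hence $e^*\geq(\gamma-o(1))\varepsilon$. As $\gamma<E_k$ was arbitrary, the theorem follows. \qed

\subsection{Limitations}\label{sec:limitations}
\paragraph{Access to the variational mean}
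Theorem~\ref{thm:lower} counts evaluations of $g$. It does not bound the running time of methods that use $\bfm$ in other ways. Examples are closed-form cross covariances, fast Fourier transforms of $\bfm$, and control variates maintained across iterations. It concerns the value of the ELBO at a given $\bfm$, and makes no claim about the total cost of optimization.

\paragraph{The instances}
The bounds are worst-case over regular instances, with a fixed kernel and band. The hard $\bfm$ is correlated with the dataset, though independent of the minibatch indices. We do not claim that it maximizes the ELBO. Theorem~\ref{thm:upper} does not cover estimation of the marginal variances when $\bfS\neq\bfI$. Other bases, such as Hermite functions, would need their own analysis.

\paragraph{Logarithmic factors}
We have not determined the powers of $\log M$, or the limiting error at the integer ratios excluded from Corollary~\ref{cor:stairs}.

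\section{Related Work}
Known lower bounds for sparse variational GPs concern the number of inducing features needed for a small KL divergence \citep{burtjmlr} or for optimal contraction \citep{nieman}. We know of no earlier lower bound on the number of frequencies needed to estimate the VOF objective. \citet{evans} give an unbiased estimator for Gaussian likelihoods whose cost per iteration is independent of the number of basis functions. For logistic and Laplace likelihoods they use a biased bound from Jensen's inequality. For Fourier weights on a grid, our results quantify the error in the first case. In the second, they show that a non-vanishing error is unavoidable when $M^{1-\delta}$ weights are read. A related contrast appears in learning from partially observed attributes, where the squared loss can be learned to any precision \citep{cesa} while the absolute and hinge losses cannot in general \citep{bullins}.

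The closest lower bounds come from query complexity. The cross term $\E_P[y\mu(x)]$ is a version of Forrelation, the correlation between one function and the Fourier transform of another. \citet{aaronson} showed that Forrelation needs about $\sqrt M$ classical queries. \citet{bansal} and \citet{sherstov} obtained the exponent $1-1/k$ for $k$-fold versions, and \citet{amidi} determined the exact order for two folds. Setting $\Nt=T$ in \eqref{eqn:threshold} gives $T\approx M^{k/(k+1)}$, the exponent for $k+1$ folds. Those results concern multilinear forms in separate Boolean tables, with one budget of discrete queries. Ours concern a general nonlinear function of a single transform, with separate budgets for data and for exact queries at arbitrary real frequencies. They also identify the limiting error.

Several of our tools are borrowed. The use of moment matching, Hermite polynomials and best approximation to estimate functionals follows \citet{lepski} and \citet{cai}, who treat independent, non-adaptive Gaussian observations. \citet{liu} combines a moment-matched path with martingale estimates for adaptive quantum measurements. The reproducing filter in Appendix~\ref{app:geometry} is the construction of \citet{ostrovskii}, written in $D$ dimensions. We combine it with the restricted isometry property of Fourier matrices \citep{rudelson,foucart}. The dyadic step in Appendix~\ref{app:adaptive} is the classical Rademacher--Menshov decomposition.

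\section{Conclusions}
For trigonometric VOF on regular instances, and away from the transition points, $T$ frequencies and a minibatch of size $\Nt$ recover the expected log-likelihood as well as a polynomial of degree $\lfloor\log\min(\Nt,M)/\log(M/T)\rfloor$ does, and no better. In conjugate regression, sharing frequencies across a minibatch reduces the number needed by a factor of about $\sqrt{\min(\Nt,M)}$. No rule for choosing them improves on this by a power of $M$. Larger savings require more structure in the instance, a different basis, or a different way of accessing the variational parameters.

\appendix
\section{Proof of Lemma~\ref{lem:geometry}}\label{app:geometry}
\paragraph{Part (i)}
Integrate by parts twice in each coordinate with $j_l\neq0$. The first boundary term vanishes each time because $s$ is even in that coordinate. This gives
\[
|\phi(j)|+|\chi(j)|\leq C\prod_{l=1}^D(1+|j_l|)^{-2}\qquad(j\in\Z^D).
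\]
Both sequences are therefore summable, and their $\ell_1$ tails beyond radius $L/4$ are $O(1/L)$. Their convolution on $\Z^D$ is the unit mass at zero, since $s^{1/2}s^{-1/2}=1$.

The coefficient of $z_j$ in $\mu(x)$ is $\sum_{l\in\Lambda}\phi(x-l)\chi'(l-j)$. If $x\in\Lambda_0$ and $l\notin\Lambda$, then $|x-l|_\infty>L/2$. So (i) holds with
\[
e=|\phi|*|\chi-\chi'|+\big(|\phi|\mathbf 1_{\{|\cdot|_\infty>L/2\}}\big)*|\chi|.
\]
The symbol $\widehat{\chi'}(\omega)=\sum_j\chi'(j)e^{-ij\cdot\omega}$ of the Toeplitz matrix $\Psi$ is uniformly within $O(1/L)$ of $s^{-1/2}$. Hence the eigenvalues of $\Psi$ lie in $[1/C,C]$.

\paragraph{Part (ii)}
Fix $T$ frequencies. Let $V$ be the real span of the corresponding sines and cosines, viewed as functions on $\Z^D$. It is translation invariant and has dimension at most $2T$. Let $Q=\{0,\dots,\lfloor L/4\rfloor\}^D$, and let $\Pi$ be the orthogonal projection of $\R^Q$ onto the restriction of $V$ to $Q$. For $f\in V$, $x\in\Z^D$ and $l\in Q$, translation invariance gives $f(x)=\sum_{l'\in Q}\Pi_{ll'}f(x-l+l')$. Averaging over $l$, as in \citet{ostrovskii}, we obtain
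\[
f=p*f,\qquad p(j)=\frac1{|Q|}\sum_{l-l'=j}\Pi_{ll'} .
\]
The filter $p$ is supported on $|j|_\infty\leq L/4$. Its transform $\widehat p(\omega)$ is the quadratic form of $\Pi$ at a unit vector, so $0\leq\widehat p\leq1$. Let $\Omega_M$ be the set of $M$ Fourier frequencies of $\Lambda\cong\Z_{2L+1}^D$. Then
\[
\sum_{\omega\in\Omega_M}\widehat p(\omega)^2\leq\sum_{\omega\in\Omega_M}\widehat p(\omega)=Mp(0)=\frac{M\operatorname{tr}\Pi}{|Q|}\leq CT.
\]

Let $v=\Psi(f|_\Lambda)$. On $\Lambda_0$ we have $v=\chi'*f=\chi'*p*f$. The last expression uses only values of $f$ in $\Lambda$, so on $\Lambda_0$ it agrees with the cyclic convolution on $\Lambda$. Let $\tilde f$ be the unitary discrete Fourier transform of $f|_\Lambda$, and put $\beta=\widehat{\chi'}\,\widehat p\,\tilde f$ on $\Omega_M$. Since $\|\tilde f\|\leq C\|v\|$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eqn:compress}
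v_x=M^{-1/2}\sum_{\omega\in\Omega_M}\beta_\omega e^{i\omega\cdot x}\quad(x\in\Lambda_0),\qquad
\|\beta\|\leq C\|v\|,\qquad\|\beta\|_1\leq C\sqrt T\,\|v\|.
\end{equation}
This implies (ii).

\paragraph{Part (iii)}
We use the following case of \citet[Theorem 12.31]{foucart}. Let $x_1,\dots,x_q$ be independent and uniform on $\Lambda$, with $q\geq CT\log^4M$. With probability at least $1-M^{-\log^3M}$, every $\beta\in\mathbb C^{\Omega_M}$ with at most $T$ nonzero entries satisfies
\[
\sum_{l=1}^q\Big|\sum_\omega\beta_\omega e^{i\omega\cdot x_l}\Big|^2\leq2q\|\beta\|^2.
\]
Sort the entries of the vector $\beta$ in \eqref{eqn:compress} by decreasing modulus, and cut them into blocks of length $T$. The norms of the blocks sum to at most $\|\beta\|+\|\beta\|_1/\sqrt T\leq C\|v\|$. By the triangle inequality,
\[
\sum_{l:\,x_l\in\Lambda_0}v_{x_l}^2\leq C(q/M)\|v\|^2\qquad\text{for all }v\in\mcV_T.
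\]
Take $q=\lceil C'(|I|+T\log^4M)\rceil$ with $C'$ large. Until $|I|$ distinct points of $\Lambda_0$ have appeared, each draw produces a new one with probability at least $|\Lambda_0|/(2M)$, which is bounded below. By a Chernoff bound, $q$ draws suffice with probability $1-o(1)$. In an unending sequence of draws, the first $|I|$ distinct points of $\Lambda_0$ form a uniformly random subset. Taking this subset as $I$ proves (iii). \qed

\section{Proof of Proposition~\ref{prop:adaptive}}\label{app:adaptive}
In this appendix, $\lesssim$ hides a constant times a fixed power of $\log M$, and $\|\cdot\|_{L^p}$ is the norm of a random variable. We take $M$ large enough that $\tau\leq1$.

\subsection{Hermite Martingales}
After the procedure ends, append one further measurement for each coordinate $j$. Its measurement vector is the $j$th unit vector times $(\tau-\sum_{t\leq2T}a_{tj}^2)^{1/2}$. Define
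\[
\xi_j(t)=\sum_{t'\leq t}a_{t'j}\eta_{t'},\qquad q_j(t)=\sum_{t'\leq t}a_{t'j}^2 .
\]
The final value of $q_j$ is exactly $\tau$. Write $\xi_j$ for the final value of $\xi_j(t)$. We use the filtration generated by $(w,z,\eta_1,\dots,\eta_t)$, in which $a_t$ is predictable. For real $\lambda$, the process $\exp(\lambda\xi_j(t)-\lambda^2q_j(t)/2)$ is a martingale. Consequently
\begin{equation}\label{eqn:normal}
\xi_j\sim\mathcal N(0,\tau)\quad\text{conditionally on }(w,z).
\end{equation}
The $\xi_j$ need not be independent of each other.

Define Hermite polynomials by $e^{\lambda\xi-\lambda^2q/2}=\sum_d\lambda^dH_d(\xi;q)/d!$, and put $H_d^j(t)=H_d(\xi_j(t);q_j(t))$. Multiplying generating functions gives
\begin{equation}\label{eqn:increment}
H_d^j(t)-H_d^j(t-1)=\sum_{l=1}^d\binom dl\,a_{tj}^l\,H_{d-l}^j(t-1)\,H_l(\eta_t;1).
\end{equation}
Hence $H_d^j$ is a martingale, and it starts at zero when $d\geq1$. By \eqref{eqn:normal} and Jensen's inequality, for $p\geq2$,
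\begin{equation}\label{eqn:moments}
\|H_d^j(t)\|_{L^p}\leq\|H_d(\xi_j;\tau)\|_{L^p}\leq C_d\,(p\tau)^{d/2}.
\end{equation}

\begin{lem}\label{lem:core}
Let $X\in[-1,1]^{2n}$ be a function of $(w,z)$. Suppose that $X$ has mean zero and that its $n$ pairs of coordinates are independent. For each fixed $d\geq0$, uniformly in $\theta$,
\[
\E_\theta\Big(\sum_jX_jH_d(\xi_j;\tau)\Big)^2\lesssim B\tau^d .
\]
\end{lem}

\begin{proof}
The case $d=0$ follows from independence, so let $d\geq1$. By \eqref{eqn:increment}, orthogonality of martingale increments and orthogonality of the $H_l(\eta_t;1)$, the left side equals
\[
\sum_{l=1}^d\binom dl^2\,l!\ \sum_t\E\Big(\sum_jX_j\,a_{tj}^l\,H_{d-l}^j(t-1)\Big)^2 .
\]
Each appended measurement involves one coordinate. By \eqref{eqn:moments}, these measurements contribute $O(n\tau^d)$ in total. Fix $l$, and define the $2T\times2n$ matrix
\[
\Gamma_{tj}=a_{tj}^l\,H_{d-l}^j(t-1).
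\]
It remains to show that $\E\|\Gamma X\|^2\lesssim B\tau^d$.

\emph{Step 1: the norm of $\Gamma$.} Put $p=4\lceil\log M\rceil$. The $L^p$ norm of a maximum of $M^{O(1)}$ variables is at most a constant times the largest of their $L^p$ norms. We claim that
\begin{equation}\label{eqn:gamma}
\big\|\,\|\Gamma\|\,\big\|_{L^p}^2\lesssim\rho\tau^{d-1}.
\end{equation}

Suppose first that $l\geq2$. Then $|\Gamma_{tj}|\leq a_{tj}^2\tau^{(l-2)/2}H^*$, where $H^*=\max_{t,j}|H_{d-l}^j(t)|$. By (M1), the matrix $(a_{tj}^2)$ has row sums at most $\rho$ and column sums at most $\tau$. Schur's test gives $\|\Gamma\|^2\leq\rho\tau^{l-1}(H^*)^2$, and \eqref{eqn:gamma} follows from \eqref{eqn:moments}. If $l=d=1$, then $\Gamma=A$ and \eqref{eqn:gamma} follows from (M1).

Now suppose $l=1$ and $d\geq2$. For integers $i,m\geq0$, let $J_{im}$ be the set of $t\leq2T$ with $(2m+1)2^i\leq t-1<(2m+2)2^i$. When $J_{im}$ is nonempty, put
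\[
\delta_{im}^j=H_{d-1}^j((2m+1)2^i)-H_{d-1}^j(2m2^i).
\]
The binary expansion of $t-1$ gives $H_{d-1}^j(t-1)=\sum_{(i,m):\,t\in J_{im}}\delta_{im}^j$. Thus $\Gamma$ is a sum of $O(\log M)$ matrices $\Gamma_i$, where $(\Gamma_i)_{tj}=a_{tj}\delta_{im}^j$ for $t\in J_{im}$ and the remaining rows vanish. Every set of rows of $A$ has squared operator norm at most $\rho$. So for any vector $u$,
\[
\|\Gamma_iu\|^2\leq\rho\sum_m\sum_j(\delta_{im}^j)^2u_j^2\leq\rho\,\|u\|^2\max_j\sum_m(\delta_{im}^j)^2 .
\]
Burkholder's inequality states that, for $p\geq2$, the $L^p$ norm of the square function of a martingale is at most $p-1$ times the $L^p$ norm of its final value \citep{burkholder}. Apply it to $H_{d-1}^j$ sampled at multiples of $2^i$. With \eqref{eqn:moments}, this gives $\|(\sum_m(\delta_{im}^j)^2)^{1/2}\|_{L^p}\lesssim\tau^{(d-1)/2}$. Taking the maximum over $j$ and summing over $i$ proves \eqref{eqn:gamma}.

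\emph{Step 2: the dependence between $\Gamma$ and $X$.} Let $\Gamma_0\neq0$ be a deterministic $2T\times2n$ matrix. Hoeffding's inequality over the pairs gives $\PP_\theta(\langle u,X\rangle>x)\leq e^{-x^2/4}$ whenever $\|u\|\leq1$ and $x>0$. Using a $1/2$-net of the unit sphere in $\R^{2T}$,
\begin{equation}\label{eqn:fixed}
\PP_\theta(\|\Gamma_0X\|>x\|\Gamma_0\|)\leq5^{2T}e^{-x^2/16}.
\end{equation}
Fix a large constant $b$. The entries of $\Gamma$ are fixed polynomials of bounded degree in $A$ and $\eta_1,\dots,\eta_{2T}$. On the region where $|a_{tj}|\leq2$ and $|\eta_t|\leq\log M$, they are $M^{O(1)}$-Lipschitz. Combine (M2) with a grid for the $\eta_t$. This gives a deterministic set of $\exp(O(T\log M))$ matrices, one of which is within $M^{-b}$ of $\Gamma$ in operator norm whenever $\max_{t\leq2T}|\eta_t|\leq\log M$.

Apply \eqref{eqn:fixed} to all of these matrices with $x=C\sqrt{T\log M}$ and $C$ large. By a union bound, with probability at least $1-M^{-b}$,
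\[
\|\Gamma X\|\leq C\sqrt{T\log M}\,(\|\Gamma\|+M^{-b})+M^{-b}\sqrt{2n}.
\]
We also always have $\|\Gamma X\|^2\leq2B\|\Gamma\|^2$. On the exceptional event, use this bound together with Cauchy--Schwarz and \eqref{eqn:gamma}. Since $\rho,\tau\geq1/M$, taking $b$ large makes all remainder terms at most $\rho\tau^{d-1}$. The better of the two bounds gives
\[
\E\|\Gamma X\|^2\lesssim\min(B,T)\,\rho\,\tau^{d-1}\lesssim\frac{BT}M\,\tau^{d-1}\leq B\tau^d .\qedhere
\]
\end{proof}

\subsection{Differentiating in $\theta$}
Put $\dot\nu=(\nu_1-\nu_{-1})/2$, so that $\nu_\theta=\nu_0+\theta\dot\nu$ and $|\dot\nu|\leq\nu_0$. The signed measure $\dot\nu$ annihilates polynomials of degree less than $r$. Define
\[
Z(u)=\int e^{\zeta u-\tau\zeta^2/2}\nu_0(d\zeta),\qquad
\dot Z(u)=\int e^{\zeta u-\tau\zeta^2/2}\dot\nu(d\zeta),\qquad h=\dot Z/Z .
\]
The $d$th derivatives of $Z$ and $\dot Z$ are bounded in modulus by $R^dZ$. Hence each derivative of $h$ is bounded on $\R$, uniformly in $\tau$. Expanding $e^{-\tau\zeta^2/2}$ and using the vanishing moments gives $\dot Z^{(d)}(0)=O(\tau^{(r-d)/2})$ for $d\leq r$. Since $Z(0)\geq e^{-R^2/2}$, Leibniz's rule gives the same bound for $h^{(d)}(0)$. Taylor's theorem then yields
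\begin{equation}\label{eqn:h}
|h^{(d)}(u)|\leq C_d\,(|u|+\sqrt\tau)^{(r-d)_+}\qquad\text{for all }d\geq0\text{ and }u\in\R.
\end{equation}

Let $F$ be an event determined by $(w,Y_1,\dots,Y_{2T})$, and put $\psi(\theta)=\PP_\theta(F)$. This is a polynomial in $\theta$. Fix $w$ and all coordinates of $z$ except $z_j$. Consider the density of all observations, including the appended ones, under $z_j=\zeta$ relative to $z_j=0$. It equals $\exp(\zeta U_j-\tau\zeta^2/2)$, where
\[
U_j=\sum_ta_{tj}\Big(Y_t-\sum_{l\neq j}a_{tl}z_l\Big).
\]
Averaging over $z_j\sim\nu_{\theta w_j}$ gives the relative density $Z(U_j)+\theta w_j\dot Z(U_j)$. Differentiating this average in $\theta$ gives $w_j\dot Z(U_j)$. By the product rule over $j$,
\begin{equation}\label{eqn:score}
\psi'(\theta)=\E_\theta\Big[\mathbf 1_F\sum_j\frac{w_jh(U_j)}{1+\theta w_jh(U_j)}\Big],\qquad U_j=\tau z_j+\xi_j .
\end{equation}
The denominator is a ratio of two averages of $e^{\zeta U_j-\tau\zeta^2/2}$, so it is at least $e^{-2R|U_j|-R^2/2}$. Replacing it by one changes the $j$th term by at most $|\theta|h(U_j)^2e^{2R|U_j|+R^2/2}$. By \eqref{eqn:normal} and \eqref{eqn:h}, the total expected change is $O(|\theta|\Delta)$.

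Next, expand $\xi\mapsto h(\tau\zeta+\xi)$ in the polynomials $H_d(\xi;\tau)$, which are orthogonal under $\mathcal N(0,\tau)$. By Gaussian integration by parts, the coefficients are
\[
\gamma_d(\zeta)=\frac1{d!}\,\E_{\xi\sim\mathcal N(0,\tau)}\,h^{(d)}(\tau\zeta+\xi).
\]
Fix an integer $d_0>4/\delta$ and keep the terms with $d<d_0$. In $L^2$, this truncation is at least as accurate as the Taylor polynomial of the same degree. Its error is therefore $O(\tau^{d_0/2})=O(M^{-2})$. By \eqref{eqn:normal}, the sum of these errors over $j$ has expected modulus $O(M^{-1})$.

By \eqref{eqn:h}, we have $|\gamma_d|\leq C\tau^{(r-d)_+/2}$ on $[-R,R]$. The $r$th derivative of $\gamma_d$ is $O(\tau^r)$. Subtracting a Taylor polynomial of degree $r-1$ therefore gives
\[
\bar\gamma_d:=\E_\theta[w_j\gamma_d(z_j)]=\theta\int\gamma_d\,d\dot\nu=O(|\theta|\tau^r).
\]
So we can write
\[
w_j\gamma_d(z_j)=\bar\gamma_d+C\tau^{(r-d)_+/2}X_j,
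\]
where $X$ satisfies the hypotheses of Lemma~\ref{lem:core}. The constant part contributes $O(|\theta|\Delta)$ to $\E_\theta|\sum_jw_j\gamma_d(z_j)H_d(\xi_j;\tau)|$. By Lemma~\ref{lem:core}, the centered part contributes $\lesssim\tau^{(r-d)_+/2}\sqrt{B\tau^d}\leq\sqrt\Delta$. Substituting these estimates into \eqref{eqn:score},
\[
|\psi'(\theta)|\lesssim\sqrt\Delta+|\theta|\Delta+M^{-1}.
\]
Integrate over $[-\varepsilon,\varepsilon]$ and take the supremum over $F$. \qed

\section{Proof of Lemma~\ref{lem:instances}}\label{app:instances}
\paragraph{Regularity}
The inputs are $N=\lfloor c_0M\rfloor$ distinct lattice points, so (R1) holds for $K\geq2/c_0$. With probability $1-o(1)$ we have $\|z\|_\infty\leq C\sqrt{\log M}$. On this event, Lemma~\ref{lem:geometry}(i) gives $|\mu(x)|\leq R'+o(1)\leq R$ at every site, which is (R2).

For (R3), fix $\omega$ and write $g(\omega)=\sum_jv_jz_j$, where $v=\Psi(e^{-ij\cdot\omega})_{j\in\Lambda}$ satisfies $\|v\|_\infty\leq\|\chi\|_1$. Given $\mcS$, the pairs of site values and the Gaussian coordinates are independent, and each site value has mean $\bar z$. Thus $g(\omega)-\E[g(\omega)\mid\mcS]$ is sub-Gaussian with variance proxy $CM$. By the choice of the $b_j$,
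\[
\E[g(\omega)\mid\mcS]=\frac{\bar z\,|\Lambda_0|}{|\Lambda_0|-|\mcS|}\Big(\sum_{j\in\mcS}v_j-\frac{|\mcS|}{|\Lambda_0|}\sum_{j\in\Lambda_0}v_j\Big).
\]
The bracket is a centered sum of bounded terms sampled without replacement. It is therefore also sub-Gaussian with variance proxy $CM$ \citep{hoeffding}. A union bound gives $|g|\leq C\sqrt{M\log M}$ on a grid of spacing $M^{-2}$, with probability $1-o(1)$. Since $\|\nabla g\|_\infty\leq CM^2\|z\|_\infty$, the bound extends to all of $\Omega$. The constants depend only on $s$, $D$ and $R$.

\paragraph{Separation}
Condition on $\mcS$, and abbreviate $G=G(y_0,\cdot)$. We couple the two instances using the identity $\nu_{\pm\varepsilon w}=(1-\varepsilon)\nu_0+\varepsilon\nu_{\pm w}$. They share their labels and Gaussian coordinates. Each site is independently \emph{marked} with probability $\varepsilon$. An unmarked site receives the same draw from $\nu_0$ in both instances. A marked site $j$ receives $z_j^\pm\sim\nu_{\pm w_j}$.

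At a data point $x$, put $\zeta^\pm=\mu^\pm(x)-z_x^\pm$. By Lemma~\ref{lem:geometry}(i),
\[
\E|\zeta^+-\zeta^-|\leq C\varepsilon/L,\qquad\E\big[\mathbf 1_{\{x\text{ marked}\}}(|\zeta^+|+|\zeta^-|)\big]\leq C\varepsilon/L .
\]
Use the Lipschitz property of $G$ with the first bound when $x$ is unmarked, and with the second when it is marked. This gives
\[
\E[G(\mu^+(x))-G(\mu^-(x))]=\varepsilon\int G\,d(\nu_1-\nu_{-1})+O(\varepsilon/L).
\]
Averaging over the data and using \eqref{eqn:dual}, we obtain $\ell_+-\ell_-\geq2\gamma\varepsilon$ for large $M$.

\paragraph{Concentration}
Given $\mcS$, the target $\mcL=N^{-1}\sum_nG(\mu(x_n))$ is a function of at most $M$ independent variables. There is one for each pair, comprising its labels and values, and one for each Gaussian coordinate. By Lemma~\ref{lem:geometry}(i), changing $z_j$ by $u$ changes $\mcL$ by at most $C|u|/N$. Changing the labels of a pair while holding $z$ fixed moves one data point, and changes $\mcL$ by at most $2\|G\|_\infty/N$. The Efron--Stein inequality gives $\operatorname{Var}(\mcL\mid\mcS)\leq CM/N^2=O(1/M)$. \qed

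\end{document}
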